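# ON THE OPTIMAL USE OF COST ESTIMATES IN LLM-ASSISTED PROOF SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a proof harness gain from estimates of difficulty? In the stochastic decomposition model of Anonymous (2026), estimates accurate within a factor $\alpha$ are known to give expected cost $(H+1)\alpha^{2H}\,\mathrm{OPT}$ on instances of height $H$. Whether the dependence on $H$ can be reduced was left open.

We improve both factors. If decompositions have at most $k$ unproved premises, the factor $H+1$ can be replaced by $12k+6$, and the optimal competitive ratio is $\Theta(\alpha^{2H}\min\{k,H,1+1/\ln\alpha\})$. The exponential factor can be forced only when OPT is itself exponential. For fixed $\alpha>1$ and OPT polynomial in $H$, we achieve cost $\alpha^{(2+o(1))H/\ln H}$, with no restriction on $k$. This exponent is optimal, and we determine the optimal exponent for all larger values of OPT as well. Our algorithms need none of $H$, $k$, $\alpha$ or OPT as input.

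## 1 INTRODUCTION

Must a harness become less efficient as its proofs get deeper? A typical harness asks an LLM for ways to split a statement into lemmas, estimates how hard each proposal is, picks one, and recurses. Each level of this recursion can lose something, and the losses may accumulate.

Anonymous (2026) formalize this process and prove that their *recursive value-guided proof search* has expected cost at most

$$(H+1)\,\alpha^{2H}\,\mathrm{OPT}. \tag{1.1}$$

Here OPT is the expected cost of an oracle that knows all the underlying distributions. The two factors have different causes. The factor $H+1$ appears because the algorithm, at each level, spends about as much on sampling as it expects the rest of the proof to cost. The factor $\alpha^{2H}$ appears because each choice between two equal estimates can multiply the remaining work by $\alpha^2$. That paper shows that $H+1$ is tight for its algorithm, and asks whether other algorithms can avoid the dependence on height.

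**Our Contribution.** We answer this question in the same model, with the same estimates.

For the *linear factor*, the relevant parameter is the width $k$, the largest number of unproved premises in a decomposition. Our algorithm, *match and double*, uses the parent's estimate to decide how long to sample at the children. Its cost is at most $(12k+6)\alpha^{2H}\,\mathrm{OPT}$ (Theorem 4.1). With exact estimates it is $(8k+5)$-competitive at every height. A lower bound against all randomized algorithms (Theorem 4.3) then determines the optimal ratio up to an absolute constant:

$$\Theta\big(\alpha^{2H}\min\{k,\ H,\ 1+1/\ln\alpha\}\big).$$

For the *exponential factor*, the relevant parameter is OPT. Our second algorithm, *shrinking lookahead*, explores several levels before each commitment (Theorem 5.1). For fixed $\alpha>1$, its cost is subexponential in $H$ whenever OPT is. A second lower bound (Theorem 5.2) shows that its exponent is optimal, including the leading constant.

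| Regime | Bound (1.1) | Optimal worst-case cost |
|---|---|---|
| $\alpha=1$ | $(H+1)\,\mathrm{OPT}$ | $\Theta(\min\{k,H\})\,\mathrm{OPT}$ |
| $\alpha>1$ fixed, $\mathrm{OPT}\le H^c$ with $c>1$ fixed | $\alpha^{(2+o(1))H}$ | $\alpha^{(2+o(1))H/\ln H}$ |
| $\alpha>1$ fixed, $\mathrm{OPT}\le\alpha^{H}$ | $\alpha^{(3+o(1))H}$ | $\alpha^{(8/3+o(1))H}$ |

## 2 RELATED WORK

The closest work is Anonymous (2026). We take from it the model, the characterization of the oracle, and the stopping rule that we use at the root. One of our lower-bound constructions builds on its hidden-leaf instance for unguided search. Two other lines of work are relevant.

### 2.1 Search with Imperfect Value Estimates

Heuristics with constant relative error can make A* take exponential time (Pohl, 1977; Gaschnig, 1979). Banerjee et al. (2023) and DePavia et al. (2024) study graph search with predicted distances to a goal, where the cost is the distance traveled. For sampling from a reward-tilted language model, Rohatgi et al. (2025) show that backtracking prevents multiplicative value errors from compounding. Their values are expected rewards under the base model. Our lower bounds show that estimates of optimal cost admit no such remedy.

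The LEVER system (Jain et al., 2026) searches AND/OR proof graphs using predicted costs. It redraws a decomposition when its subgoals look more expensive than the goal, and leaves the analysis of noisy values open. Match and double makes a related comparison between parent and children. Shrinking lookahead uses the ideas of bounded lookahead (Korf, 1990), sparse sampling (Kearns et al., 2002), and restarts with growing budgets (Luby et al., 1993). What we add to these is a depth schedule and a proof that it gives the optimal exponent.

### 2.2 Pandora's Box and Rent-or-Buy Rules

The oracle applies the reservation rule of Weitzman (1979) at every statement. Without the distribution, one can stop by balancing the sampling cost against the best option seen, as in ski rental (Chawla et al., 2020). Using such a rule separately at each level gives (1.1). We use it only once, at the root.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

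We recall the stochastic model of Anonymous (2026). The goal is to certify a target statement $r$. Some facts are certified from the start, and we assume $r$ is not one of them. At a revealed statement $a$ there are three operations, each of unit cost:

1. A **direct attempt** certifies $a$ with probability $q_a$.
2. A **decomposition call** reveals a finite set of premises $A$, drawn from a fixed distribution $Q_a$.
3. A **conditional attempt**, for a revealed $A\neq\emptyset$, proves with probability $q_{a,A}$ that $A$ implies $a$. This certifies $a$ as soon as all of $A$ is certified.

Outcomes are independent and verification is free. Different decompositions share no unproved statements, so the instance is a tree. An algorithm may ignore a certificate that it holds and repeat operations at the usual cost. This lets us restart and interleave algorithms, and our lower bounds allow it too.

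**Options.** An *option* $o$ at $a$ is either direct proof or a nonempty decomposition. An empty sample counts as the direct option. Each option has one *proof action*, direct or conditional, and $s(o)\in[1,\infty]$ is the reciprocal of its success probability. The *children* $\mathrm{ch}(o)$ are its premises that are not initially certified.

The *height* is the largest number of initially uncertified statements on a root-to-leaf path. The *width* is the largest number of children of an option. Options at $r$ have depth 1, options at their children have depth 2, and so on.

**The Benchmark.** Let $V(a)$ be the least expected cost of certifying $a$ from scratch for an oracle that knows all distributions and probabilities. Put $\mathrm{OPT}=V(r)$ and $d_a=1/q_a$. The *cost* of an option is

$$X(o)=s(o)+\sum_{b\in\mathrm{ch}(o)}V(b).$$

As in the original model, the tree has no infinite path, and sampled options have finite cost almost surely. We use the following result.

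**Proposition 3.1** (Anonymous, 2026, Theorem 5.2)**.** *At every initially uncertified statement, $V(a)=\min\{d_a,\rho_a\}$, where $\rho_a$ is the unique solution of $\mathbb E_{o\sim Q_a}[(\rho_a-X(o))^+]=1$.*

Call an option $o$ at $a$ *tight* if $X(o)\le V(a)$. Give the direct option index $0$ and successive samples indices $1,2,\dots$. Let $N_a$ be the index of the first tight option, let $Y_a$ be its cost, and put $u_a=\mathbb E[N_a]$. If $d_a\le\rho_a$, then $N_a=0$ and $Y_a=V(a)$. Otherwise $N_a$ is geometric and independent of $Y_a$, and the equation for $\rho_a$ reads $(V(a)-\mathbb E[Y_a])/u_a=1$. In both cases,

$$Y_a\le V(a),\qquad u_a+\mathbb E[Y_a]=V(a). \tag{3.1}$$

**Cost Estimates.** The algorithm is not given the distributions or probabilities. When an option is revealed, it receives a fixed estimate satisfying

$$X(o)/\alpha\le\widehat X(o)\le\alpha X(o),$$

for an unknown $\alpha\ge1$. We write $M_a(t)$ for the least estimate among options $0,\dots,t$ at $a$. For a set $F$ of options, $X(F)$ and $\widehat X(F)$ denote sums over $F$.

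## 4 THE OPTIMAL COMPETITIVE RATIO

### 4.1 Removing the linear factor

Once an option has been selected, its estimate tells us roughly what its children should cost in total. We therefore sample at all the children until their best estimates fit within that total. A slowly growing allowance absorbs estimation error. We then sample for the same time again. The expected improvement found in this second half pays for both halves, up to a factor $O(k)$.

> **Match and double**
>
> Sample at $r$ until the first $t\ge0$ with $M_r(t)\le t+1$. Run Complete on an option of least estimate.
>
> **Complete$(o)$** works in rounds. Each round makes one decomposition call at every child of $o$, and one attempt at the proof action of $o$ unless it has already succeeded.
>
> (1) **Match.** Run until the first round $\tau\ge1$ after which the proof action has succeeded and
> $$\sum_{b\in\mathrm{ch}(o)}M_b(\tau)\le\widehat X(o)+\tau/2.$$
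>
> (2) **Double.** Run $\tau$ more rounds.
>
> (3) **Recurse.** At each child, run Complete on an option of least estimate.

**Theorem 4.1** (Width replaces height)**.** *On instances of height at most $H$ and width at most $k$, match and double has expected cost at most*

$$(12k+6)\,\alpha^{2H}\,\mathrm{OPT}.$$

*With exact estimates its expected cost is at most $(8k+5)\,\mathrm{OPT}$, even without a height bound.*

The proof, in Appendix A, charges the work at each depth to the drop in the total estimate, so that the charges telescope.

**Example 4.2.** The hard instance for the algorithm of Anonymous (2026) is a deterministic chain of $H$ statements with exact estimates. Direct proofs are impossible. Each conditional proof costs 1, except the last, which has a large integer cost $m$. Then $\mathrm{OPT}=m+2H-1$, and their algorithm pays about $(H+1)m$. Match and double pays $m+2H-3$ at the root, 3 for each of the first $H-1$ options, and $m$ for the last. Its total is $2m+5H-6$.

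### 4.2 A matching lower bound

Put $L=\min\{k,H,1+1/\ln\alpha\}$, where $1/\ln 1=\infty$.

**Theorem 4.3** (Lower bound on the ratio)**.** *There is an absolute constant $c_0>0$ with the following property. For all integers $H,k\ge1$, every $\alpha\ge1$ and every randomized algorithm, some instance of height at most $H$ and width at most $k$ forces expected cost at least $c_0L\alpha^{2H}\,\mathrm{OPT}$. This holds even if the algorithm knows $H$, $k$, $\alpha$ and $\mathrm{OPT}$.*

The factor $L$ comes from hiding a cheap proof at one of many premises. Even an exact estimate of their sum does not say which premise has it. The proof is in Appendix C.

For the upper bound, the proof of Theorem 5.3 in Anonymous (2026) gives their algorithm the ratio $R_H$, where $R_0=1$ and $R_h=\alpha+\alpha^2R_{h-1}$. Thus

$$R_H=\alpha^{2H}\Big(1+\sum_{i=1}^H\alpha^{1-2i}\Big)\le\alpha^{2H}\Big(1+\min\Big\{H,\frac1{2\ln\alpha}\Big\}\Big).$$

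Alternating operations between their algorithm and ours costs at most twice the cheaper of the two. This proves the following.

**Corollary 4.4.** *The optimal competitive ratio is $\Theta(L\alpha^{2H})$, with absolute constants. One algorithm attains it for all $H$, $k$ and $\alpha$.*

## 5 BELOW THE EXPONENTIAL BOUND

The instances behind Theorem 4.3 have very large OPT. We now show that this is necessary. Nothing in this section restricts the width.

### 5.1 Shrinking lookahead

Suppose the remaining work is $v$. We will explore $\ell$ levels at a cost of roughly $v^\ell$, and then lose a factor $\alpha^2$ once for all $\ell$ levels. Starting from work $b$, the remaining work after $j$ commitments is at most $b\alpha^{2j}$. A budget $D$ therefore buys one level for each pair $(j,\ell)$ with $(b\alpha^{2j})^\ell\le D$. For $\alpha>1$ and $b>1$, this leads us to define

$$\Lambda_H(b)=\text{the $H$-th smallest member of the multiset }\{(b\alpha^{2j})^\ell:\ j\ge0,\ \ell\ge1\}.$$

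Using only $\ell=1$ gives $b\alpha^{2H-2}$, the scale of (1.1). Using only $j=0$ gives $b^H$, the scale of exhaustive search.

> **Shrinking lookahead**
>
> For $D=2,4,8,\dots$ and, for each $D$, for $\lambda=2,4,\dots,D$, run a fresh Trial$(D,\lambda)$. Stop when $r$ is certified.
>
> **Scan$(b)$.** Sample at $b$ until the first $t\ge1$ with $t\ge\lambda M_b(t)$. Return the list of distinct options among $0,\dots,t$.
>
> **Open$(o)$.** Repeat the proof action of $o$ until it succeeds. Then scan each child.
>
> **Look$(o,\ell,n)$** returns a set of options or a failure symbol $\bot$, where $\widehat X(\bot)=\infty$.
>
> (1) If $\ell=0$, return $\{o\}$.
>
> (2) Open $o$, using at most $n$ operations. If this does not finish, return $\bot$.
>
> (3) For each child, run Look$(o',\ell-1,n)$ on every $o'$ in its list, and keep a result of least total estimate.
>
> (4) Return the union of the kept results, or $\bot$ if one has infinite estimate.
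>
> **Trial$(D,\lambda)$.** Scan $r$, giving up if $D$ operations do not suffice. Let $F$ contain one listed option of least estimate. While $F\ne\emptyset$, run the following *phase*.
>
> (1) Let $\ell\ge0$ be the largest integer with $(2+2\lambda^3\widehat X(F))^\ell\le D$. If $\ell=0$, give up.
>
> (2) Run Look$(o,\ell,\lambda^3\widehat X(o))$ for each $o\in F$. Give up if any result is $\bot$. Otherwise replace $F$ by the union of the results.

**Theorem 5.1** (Cost of shrinking lookahead)**.** *Let $\alpha>1$. On instances of height at most $H$ with $\mathrm{OPT}\le B$, shrinking lookahead has expected cost $O(H\Lambda\log\Lambda)$, with an absolute constant, where*

$$\Lambda=\Lambda_H(KB),\qquad K=32\,\alpha^4\ln^3\!\big(8H\alpha^{2H}B\big).$$

We prove this in Appendix B.

### 5.2 The optimal exponent

The same function bounds every algorithm from below.

**Theorem 5.2** (Lower bound on the cost)**.** *Let $\alpha>1$ and $B\ge16H$. For every randomized algorithm, some instance of height $H$, width at most 1 and $\mathrm{OPT}\le B$ forces expected cost at least $\frac14\Lambda_H\big(B/(8H)\big)$.*

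The proof is in Appendix C. Let $\mathcal C(H,B)$ be the best worst-case expected cost achievable on instances of height at most $H$ with $\mathrm{OPT}\le B$. The two theorems determine its logarithm asymptotically.

**Corollary 5.3.** *Fix $\alpha>1$, and let $H\to\infty$ with $B=B(H)\ge16H$. Then*

$$\mathcal C(H,B)=\Lambda_H(B)^{1+o(1)},$$

*and shrinking lookahead attains this bound. In particular:*

- *If $\ln B=o(H)$, then $\mathcal C(H,B)=\alpha^{(2+o(1))H/\ln(H/\ln B)}$.*
- *If $B=\alpha^{2\beta H}$ for fixed $\beta>0$, then $\mathcal C(H,B)=\alpha^{(2\zeta+o(1))H}$, where $\zeta$ solves $\sum_{\ell\ge1}(\zeta/\ell-\beta)^+=1$.*

The calculation is in Appendix D. Bound (1.1) corresponds to $\zeta=1+\beta$. This is the true value when $\beta\ge1$, and the true value is strictly smaller when $\beta<1$.

## 6 CONCLUSION

With exact estimates, depth alone costs only a constant factor: a large competitive ratio requires decompositions with many premises as well. With approximate estimates, errors do compound, at a rate that depends on how much lookahead the harness can afford. Two gaps remain. Corollary 4.4 does not identify the best constant, and Corollary 5.3 does not identify the lower-order terms of the exponent. It would also be useful to understand estimates that are accurate only on average.

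## AI DECLARATION

An AI system developed the results and wrote this paper. The proofs have not been checked in a proof assistant.

# APPENDIX

## A PROOF OF THEOREM 4.1

We extend every stream of samples and attempts indefinitely, so that $N_b$ is defined even if the algorithm stops sampling earlier. The first lemma is essentially the one-node analysis of Anonymous (2026).

**Lemma A.1.** *If $T$ samples are drawn at the root, then $\mathbb E[T]\le\alpha\,\mathrm{OPT}$ and $\mathbb E[M_r(T)]\le\alpha\,\mathrm{OPT}$.*

*Proof.* If $T<N_r$, then $M_r(T)\le T+1\le N_r$. If $T\ge N_r$, then $M_r(T)\le\alpha Y_r$, and either $T=N_r$ or $T<M_r(T-1)\le\alpha Y_r$. So both $T$ and $M_r(T)$ are at most $N_r+\alpha Y_r$. Now apply (3.1). □

**Lemma A.2** (One call of Complete)**.** *Let $o$ have finite cost. Put $x=\widehat X(o)$, and let $x'=\sum_{b\in\mathrm{ch}(o)}M_b(2\tau)$ be the total estimate of the options selected at its children. Then $\mathbb E[x']\le\alpha^2x$, and*

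$$\mathbb E[\tau]\le\frac4\alpha\big(\alpha^2x-\mathbb E[x']\big)+2(\alpha^2-1)x.$$

*The last term can be omitted if $o$ has no children.*

*Proof.* Sums and maxima over $b$ range over $\mathrm{ch}(o)$. Let $G$ be the round in which the proof action succeeds, and define

$$N=\max\{G,\max_bN_b\},\qquad U=s(o)+\sum_bu_b,\qquad\pi=1-(1-1/U)^\tau.$$

We compare both the running time and the progress with $U\,\mathbb E[\pi]$.

**Time after round $N$.** For $t\ge N$, we have $\sum_bM_b(t)\le\alpha\sum_bV(b)\le\alpha^2x$. In particular $\tau$ is finite. If $\tau>N$, the matching test failed in round $\tau-1\ge N$, which gives $(\tau-1)/2<(\alpha^2-1)x$. Since $N\ge1$, in all cases

$$\tau\le\min\{\tau,N\}+2(\alpha^2-1)x. \tag{A.1}$$

If $o$ has no children, then $\tau=N$ and the last term is unnecessary.

**Time up to round $N$.** Let $\Gamma$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $U$. Then

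$$\min\{\tau,N\}\le\min\{\tau,\Gamma\}+\mathbf 1_{\{\Gamma<\tau\}}(N-\Gamma)^+.$$

Given $\tau$, the first term has mean

$$\sum_{i=0}^{\tau-1}(1-1/U)^i=U\pi. \tag{A.2}$$

The event $\{\Gamma=t<\tau\}$ depends only on $\Gamma$ and the first $t$ rounds. Given these, $(N-t)^+\le(G-t)^++\sum_b(N_b-t)^+$ has mean at most $U$, by memorylessness. Also $\Pr[\Gamma<\tau]\le\mathbb E[\pi]$. Hence

$$\mathbb E[\min\{\tau,N\}]\le2U\,\mathbb E[\pi]. \tag{A.3}$$

**Progress in the second half.** Let $\mathcal F$ be the history through round $\tau$. We claim that each child satisfies

$$\mathbb E[M_b(2\tau)\mid\mathcal F]\le(1-\pi)M_b(\tau)+\pi\alpha\,(V(b)-u_b). \tag{A.4}$$

If $M_b(\tau)\le\alpha(V(b)-u_b)$, this follows from $M_b(2\tau)\le M_b(\tau)$. This case includes $u_b=0$, because the direct option is then tight.

Otherwise $1\le u_b\le U$. The next $\tau$ samples contain a tight option with probability $\pi_b=1-(1-1/u_b)^\tau\ge\pi$. Given that they do, the first such option has mean estimate at most $\alpha(V(b)-u_b)$, by (3.1). This proves (A.4) with $\pi_b$ in place of $\pi$. In the present case, lowering $\pi_b$ to $\pi$ only increases the right side, so the claim holds.

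Sum (A.4) over the children. The matching test and the identity $\sum_b(V(b)-u_b)=X(o)-U$ give

$$\begin{aligned}
\mathbb E[x'\mid\mathcal F]&\le(1-\pi)(x+\tau/2)+\pi\alpha(X(o)-U)\\
&\le\alpha^2x+(1-\pi)\tau/2-\alpha U\pi\\
&\le\alpha^2x-\alpha U\pi/2.
\end{aligned}$$

The last step uses $(1-\pi)\tau\le U\pi$, which holds because every summand in (A.2) is at least $1-\pi$. Therefore

$$0\le U\,\mathbb E[\pi]\le\frac2\alpha\big(\alpha^2x-\mathbb E[x']\big).$$

Combining this with (A.1) and (A.3) proves the lemma. □

*Proof of Theorem 4.1.* Let $w_i$ be the expected total estimate of the options selected at depth $i$. Each call of Complete uses fresh randomness, so Lemma A.2 applies conditionally on the past. Together with Lemma A.1, it gives

$$w_{i+1}\le\alpha^2w_i,\qquad w_i\le\alpha^{2i-1}\,\mathrm{OPT},\qquad w_{H+1}=0.$$

Excluding its recursive calls, a call costs at most $(2k+1)\tau$. Options at depth $H$ have no children. The expected total cost is thus at most

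$$\alpha\,\mathrm{OPT}+(2k+1)\Big[\frac4\alpha\sum_{i=1}^H(\alpha^2w_i-w_{i+1})+2(\alpha^2-1)\sum_{i=1}^{H-1}w_i\Big].$$

The terms of the first sum are nonnegative. Multiplying the $i$-th by $\alpha^{2(H-i)}\ge1$ makes the sum telescope to $\alpha^{2H}w_1$. So the first part of the bracket is at most $4\alpha^{2H}\,\mathrm{OPT}$. The second part is at most $2(\alpha^{2H-1}-\alpha)\,\mathrm{OPT}$. The total is at most $6(2k+1)\alpha^{2H}\,\mathrm{OPT}$.

If $\alpha=1$, the root sampling and the calls at the first $n$ depths have expected cost at most

$$\mathrm{OPT}+4(2k+1)(w_1-w_{n+1})\le(8k+5)\,\mathrm{OPT}.$$

Letting $n\to\infty$ removes the height bound. Every call costs at least one operation, so the recursion ends almost surely, and it then certifies $r$. □

## B PROOF OF THEOREM 5.1

Fix $\lambda\ge2$. Call a scan of $b$ *regular* if it takes at most $2\alpha\lambda V(b)$ operations and lists a tight option. Call an opening of $o$ *regular* if it takes at most $2\alpha\lambda X(o)$ operations and lists a tight option at every child. These definitions refer to what the procedure would do on its random streams if it were never cut off.

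**Lemma B.1.** *A scan is irregular with probability at most $e^{-\lambda/\alpha}$. An opening of an option $o$ of finite cost is irregular with probability at most $X(o)e^{-\lambda/\alpha}$.*

*Proof.* Since $u_b\le V(b)$, we have $N_b\le\lceil\lambda V(b)/\alpha\rceil$ except with probability $e^{-\lambda/\alpha}$. Suppose this holds. For $t<N_b$ no listed option is tight, so $\lambda M_b(t)>\lambda V(b)/\alpha>t$, and the scan continues. At $t=\lceil\alpha\lambda V(b)\rceil\ge N_b$ we have $\lambda M_b(t)\le t$, so the scan has stopped by then. It is therefore regular.

The proof action of $o$ succeeds within $\lceil\alpha\lambda s(o)\rceil\le2\alpha\lambda s(o)$ attempts, except with probability at most $e^{-\lambda/\alpha}$. Take a union bound over this action and the scans, using $1+|\mathrm{ch}(o)|\le X(o)$. □

*Proof of Theorem 5.1.* We bound the cost of every trial, and then identify trials that are likely to succeed.

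**Cost of a trial.** A scan with $t\ge1$ samples lists at most $2t$ options. An opening limited to $n$ operations thus lists at most $2n$ options. For $n\ge1$, Look$(o,\ell,n)$ costs at most $n\sum_{i<\ell}(2n)^i\le(2n)^\ell$. For $n<1$ it costs nothing. A phase therefore costs at most

$$\sum_{o\in F}\big(2\lambda^3\widehat X(o)\big)^\ell\le\big(2\lambda^3\widehat X(F)\big)^\ell\le D.$$

All options in $F$ have the same depth, and a phase increases that depth by $\ell\ge1$. There are at most $H$ phases, so a trial costs at most $(H+1)D$.

Throughout a trial, completing every option in $F$ would certify $r$. Hence the trial succeeds when $F$ becomes empty. This happens at the latest when the values of $\ell$ in its completed phases sum to $H$ or more.

**Loss in one phase.** Let $\lambda$ be the least power of two that is at least $\alpha\ln(8H\alpha^{2H}B)$. Then $\lambda\ge2\alpha$ and $4\alpha\lambda^3\le K$. Consider a trial with this $\lambda$ and any $D\ge\Lambda$. Since $D\ge KB\ge2\alpha\lambda B$, a regular root scan finishes and gives $\widehat X(F)\le\alpha B$.

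Within a phase, define generations of *witnesses*. Generation 0 is $F$. For $i<\ell$, whenever a witness of generation $i$ has a regular opening, put the first tight option listed at each of its children into generation $i+1$. By tightness, the witnesses of any one generation below $o\in F$ have total cost at most $X(o)$. A regular opening of one of them therefore takes at most

$$2\alpha\lambda X(o)\le2\alpha^2\lambda\widehat X(o)\le\lambda^3\widehat X(o)$$

operations, and is not cut off.

Suppose all witness openings are regular. Induction from generation $\ell$ back to generation 0 shows that Look returns, at each witness $o'$, a set of total estimate at most $\alpha X(o')$. The new set $F'$ thus satisfies

$$\widehat X(F')\le\alpha X(F)\le\alpha^2\widehat X(F).$$

**Probability of success.** Number the phases from 0. As long as the root scan and all witness openings have been regular, phase $j\le H-1$ starts with

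$$\widehat X(F)\le\alpha^{2j+1}B,\qquad X(F)\le\alpha^{2H}B.$$

Whether an option is a witness is determined before it is opened, and its opening uses fresh randomness. Over all phases, the opened generations lie at distinct depths in $\{1,\dots,H\}$. By Lemma B.1, the probability of ever meeting an irregular root scan or witness opening is at most

$$(1+H\alpha^{2H}B)\,e^{-\lambda/\alpha}\le1/4.$$

Outside this event, phase $j$ has $2+2\lambda^3\widehat X(F)\le KB\alpha^{2j}$. Its value of $\ell$ is then at least

$$\ell_j=\#\{\ell\ge1:(KB\alpha^{2j})^\ell\le D\}.$$

The sequence $\ell_j$ is nonincreasing, and $\sum_j\ell_j\ge H$ because $D\ge\Lambda_H(KB)$. So $F$ becomes empty before any phase with $\ell_j=0$ is reached, and the trial succeeds.

**Total cost.** The trials with $D=2^i$ together cost at most $i(H+1)2^i$. For every $i\ge i_0=\lceil\log_2\Lambda\rceil$, they include the value of $\lambda$ chosen above, so they succeed with probability at least $3/4$. The expected cost is at most

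$$\sum_{i\ge1}i(H+1)2^i\,4^{-(i-i_0)^+}=O(H\Lambda\log\Lambda).\qquad\square$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 Gadgets and shortcuts

A *gadget* is a random instance with $\alpha$-accurate estimates whose outcomes are all the same up to renaming statements. Its *value* is their common value of OPT. In our constructions, statements are named by their positions, so names reveal nothing about the random choices. Direct proofs are impossible unless stated otherwise.

A gadget *has price $c$* if every algorithm, including one that may give up, satisfies

$$\mathbb E[\text{number of operations other than decomposition calls at the root}]\ge c\,\Pr[\text{the root is certified}].$$

For example, take a *terminal* statement, whose samples are all empty, with $d_a=v$ and an exact estimate. It has value $v$ and price $v$.

We will embed independent copies of a gadget in larger instances, in which nothing outside a copy depends on its outcome. The price inequality then applies to each copy and to the event that it is solved using its own options. Indeed, an algorithm for one copy can simulate the rest of the instance.

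Attaching an *$(m,\sigma)$-shortcut* to a statement changes its decomposer as follows. With probability $1/m$, a call returns a new option with no children, cost $\sigma$ and an exact estimate. Otherwise the call behaves as before. The new option is a decomposition whose only premise is an initially certified fact.

**Lemma C.1.** *Let a statement have value $v$, and let $m>1$ and $1\le\sigma\le v-1$. After an $(m,\sigma)$-shortcut is attached, its value lies in $[\sigma+1,\ \min\{v,m+\sigma\}]$.*

*Proof.* Let $f(y)=\mathbb E[(y-X)^+]$ for the old decomposer, so that $f(\rho)=1$ and $\rho\ge v\ge\sigma+1$. The corresponding function for the new decomposer is

$$g(y)=(y-\sigma)^+/m+(1-1/m)f(y).$$

It satisfies $g(\sigma+1)\le1$, $g(\rho)\ge1$ and $g(m+\sigma)\ge1$. The direct cost is unchanged and at least $v$. Apply Proposition 3.1. □

**Lemma C.2.** *Suppose a fixed finite or infinite list of probes is executed in order, stopping at the first hit. If each listed probe has unconditional probability at most $1/\gamma$ of being a hit, then the expected number executed is at least $(\gamma/2)\Pr[\text{a hit occurs}]$.*

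*Proof.* Let the list have length $t$. By the union bound, the expectation is at least

$$\sum_{0\le i<t}(1-i/\gamma)^+\ge\int_0^t(1-y/\gamma)^+\,dy\ge\tfrac12\min\{t,\gamma\}.$$

The probability of a hit is at most $\min\{t,\gamma\}/\gamma$. □

### C.2 Hiding a shortcut among premises

**Lemma C.3.** *For every $h\ge1$ there are gadgets with exact estimates, height $h$, arbitrarily large value $v$, and price $(1+(h-1)/15)\,v$. Their width is $0$ if $h=1$, and at most $h+2$ otherwise.*

*Proof.* For $h=1$, use a terminal statement of value at least 18. For the inductive step, take a gadget of height $h-1$, value $v\ge18$ and price $Rv$, where $R=1+(h-2)/15$. Put $n=\lceil4R\rceil$, so that $n\le5R$ and $n\le h+2$.

The new root has a single decomposition, whose conditional proof always succeeds. Its children are $n$ independent copies of the old gadget. Attach a $(v/2,1)$-shortcut to one uniformly random child. By Lemma C.1, the new value $v'$ satisfies

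$$v\le v'\le2+(n-1)v+(v/2+1)\le(n-1/3)\,v.$$

The exact estimate of the root's option is the constant $v'-1$. The shortcut changes no option cost inside the copies.

Let $E_0$ be the event that the shortcut is sampled, and let $C_0$ count decomposition calls at the $n$ children. Fix all randomness except the location of the shortcut and the coins deciding whether it is returned. Until it is returned, those calls follow a fixed list. Each listed call returns it with probability $2/(nv)$. Lemma C.2 and averaging give

$$\mathbb E[C_0]\ge(nv/4)\Pr[E_0]\ge Rv\,\Pr[E_0].$$

For $1\le i\le n$, let $E_i$ be the event that copy $i$ is solved using its own options. Let $C_i$ count the operations in that copy, other than decomposition calls at its root. Then $\mathbb E[C_i]\ge Rv\Pr[E_i]$.

The counts $C_0,\dots,C_n$ cover disjoint sets of operations. Certifying the new root requires at least $n$ of the events $E_0,\dots,E_n$. The new gadget therefore has price $nRv$, and

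$$\frac{nRv}{v'}\ge R\Big(1+\frac1{3n}\Big)\ge R+\frac1{15}.\qquad\square$$

### C.3 Hiding a shortcut behind estimation error

**Lemma C.4.** *Take a base gadget of height $h$, width at most $k$ (where $k\ge1$), value $v\ge2$ and price $c$. Let $\ell_j\ge1$ and $m_j\ge2$ be integers for $0\le j<J$. There is a gadget of height $h+\sum_j\ell_j$ and width at most $k$, with*

$$\mathrm{OPT}\le\alpha^{-2J}v+\sum_{j<J}4\ell_jm_j\alpha^{-2j},$$

*on which every algorithm needs at least $\mu/4$ operations in expectation to certify the root, where $\mu=\min\{c,\min_jm_j^{\ell_j+1}\}$.*

*Proof.* **Construction.** Let $\mathcal G_J$ be the base gadget, and write $v_j$ for the value of $\mathcal G_j$. To build $\mathcal G_j$, take a complete $m_j$-ary tree with $\ell_j$ edges on each root-to-leaf path. At an inner node, a call returns a uniformly random child as the only premise, and the conditional proof always succeeds. The leaves are the roots of independent copies of $\mathcal G_{j+1}$. To one uniformly random leaf, attach an $(m_j,\sigma_j)$-shortcut with

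$$\sigma_j=1+(v_{j+1}-2)/\alpha^2.$$

All the $v_j$ are at least 2, so $1\le\sigma_j\le v_{j+1}-1$. By Lemma C.1, every leaf has value in $[v_{j+1}/\alpha^2,\ v_{j+1}]$.

**Estimates.** By Proposition 3.1 and induction, a node $i$ levels above the leaves has value in $[2i+v_{j+1}/\alpha^2,\ 2i+v_{j+1}]$. The option leading to that node costs one more. Give this option the estimate $(2i+1+v_{j+1})/\alpha$. It is $\alpha$-accurate and does not depend on where the shortcut is. Estimates inside the copies remain valid.

**The oracle.** The oracle can follow the path to the shortcut, at expected cost $m_j+1$ per edge, and then use it. Hence

$$v_j\le\ell_j(m_j+1)+m_j+\sigma_j\le4\ell_jm_j+v_{j+1}/\alpha^2.$$

Unrolling gives the bound on $\mathrm{OPT}=v_0$.

**The algorithm.** Fix an integer $T\ge0$. Consider the first $T$ operations of a *null run*, in which the shortcuts added in this proof are removed and all other estimates are kept. To certify the root, this run must solve a copy of the base gadget. Summing the price inequality over the copies shows that this has probability at most $T/c$.

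Couple the real run with the null run so that they agree until one of the added shortcuts is returned. The null run is independent of the locations of these shortcuts and of their coins. Given the null run, each of its calls at a leaf of a tree built in step $j$ would return the shortcut with probability $m_j^{-\ell_j}\cdot m_j^{-1}\le1/\mu$.

The real run therefore finishes within $T$ operations with probability at most $2T/\mu$. Its expected cost is at least $\sum_{T\ge0}(1-2T/\mu)^+\ge\mu/4$. □

In both applications below, averaging over the outcomes of the gadget gives one fixed instance with the stated cost.

### C.4 Proof of Theorem 4.3

*Proof.* Suppose we have gadgets of height $h\le H$, width at most $k$, arbitrarily large value $v$, and price $Rv$. Apply Lemma C.4 with $J=H-h$, $\ell_j=1$ and $m_j=\lceil\sqrt{Rv}\,\rceil$. The algorithm pays at least $Rv/4$, while $\mathrm{OPT}\le\alpha^{-2J}v+O(H\sqrt{Rv})$. For large $v$, the ratio is at least

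$$R\,\alpha^{2(H-h)}/5. \tag{C.1}$$

It remains to choose the base gadget.

If $\alpha\le2$, use Lemma C.3 with $h=\max\{1,\lfloor L\rfloor-2\}$. Its width is at most $k$, and $L/4\le h\le L$. Thus $R\ge L/60$ and $\alpha^{2h}\le\alpha^2e^2\le4e^2$. So (C.1) is $\Omega(L\alpha^{2H})$.

If $\alpha>2$, then $L<3$. Use a single statement whose decomposer is uniform on $m=\lceil\alpha^2\rceil$ options with no children. One uniformly random option has cost $x\ge m$, and the others have cost $\alpha^2x$. All have estimate $\alpha x$. The value lies between $x$ and $m+x\le2x$.

Fix the samples and the algorithm's coins. Until the first success, its attempts follow a fixed list, and each succeeds with probability at most $1/(mx)+1/(\alpha^2x)\le2/(\alpha^2x)$. By Lemma C.2 the gadget has price $\alpha^2x/4$. We may therefore take $h=1$ and $R=\alpha^2/8$, and (C.1) is again $\Omega(L\alpha^{2H})$. □

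### C.5 Proof of Theorem 5.2

*Proof.* Put $b=B/(8H)\ge2$. Choose $H-1$ pairs $(j,\ell)$ with the smallest values of $(b\alpha^{2j})^\ell$. This expression is strictly increasing in each index. The chosen pairs therefore have the form $\{(j,\ell):0\le j<J,\ 1\le\ell\le\ell_j\}$, with $\ell_j\ge1$ and $\sum_j\ell_j=H-1$. Every unchosen pair has value at least $\Lambda_H(b)$. In particular,

$$b\alpha^{2J}\ge\Lambda_H(b),\qquad(b\alpha^{2j})^{\ell_j+1}\ge\Lambda_H(b)\quad(0\le j<J).$$

Apply Lemma C.4 with $m_j=\lceil b\alpha^{2j}\rceil\le2b\alpha^{2j}$ and a terminal base of value and price $b\alpha^{2J}$. The resulting gadget has height $H$ and width at most 1. It satisfies $\mathrm{OPT}\le b+8b(H-1)\le B$ and $\mu\ge\Lambda_H(b)$. □

## D PROOF OF COROLLARY 5.3

*Proof.* Constants here may depend on $\alpha$. Put $\kappa=2\ln\alpha$ and $z_H(y)=\ln\Lambda_H(e^y)$. Then $z_H(y)$ is the least $z$ at which the counting function

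$$\nu(z,y)=\#\{(j,\ell):\ell(y+\kappa j)\le z\}=\sum_{j\ge0}\Big\lfloor\frac z{y+\kappa j}\Big\rfloor$$

reaches $H$.

**Sublinear $y$.** Let $\ln2\le y\le z$. At most $z/\kappa+1$ terms of the sum are nonzero. Removing their floors and comparing with an integral gives

$$\nu(z,y)=\frac z\kappa\ln\frac zy+O(z).$$

If $y=o(H)$ and $z=\theta\kappa H/\ln(H/y)$ for fixed $\theta>0$, this equals $(\theta+o(1))H$. Hence

$$z_H(y)=(1+o(1))\,\frac{\kappa H}{\ln(H/y)}\qquad\text{for }\ln2\le y=o(H). \tag{D.1}$$

**Linear $y$.** For fixed $\beta,\xi>0$, counting the pairs separately for each $\ell$ gives

$$\nu(\xi\kappa H,\beta\kappa H)=H\sum_{\ell\ge1}(\xi/\ell-\beta)^++O(1).$$

The sum is continuous in $\xi$, and strictly increasing once positive. So $z_H(\beta\kappa H)=(\zeta+o(1))\kappa H$.

**The two bounds agree.** Put $y_-=\ln(B/(8H))\ge\ln2$ and $y_+=\ln(KB)$. By (D.1) and monotonicity, $z_H(y_-)=\Omega(H/\ln H)$. Theorems 5.1 and 5.2 therefore give

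$$(1-o(1))\,z_H(y_-)\le\ln\mathcal C(H,B)\le(1+o(1))\,z_H(y_+).$$

We have $y_+-y_-=\ln(8HK)=O(\ln H+\ln(1+y_-))$. If $y_-\ge\ln^2H$, then $y_+/y_-=1+o(1)$, and comparing the multisets term by term gives $z_H(y_+)\le(y_+/y_-)\,z_H(y_-)$. If $y_-<\ln^2H$, then (D.1) shows that both $z_H(y_-)$ and $z_H(y_+)$ are $(1+o(1))\kappa H/\ln H$.

Since $y_-\le\ln B\le y_+$, in both cases $\ln\mathcal C(H,B)=(1+o(1))\,z_H(\ln B)$. The two evaluations of $z_H$ above give the stated formulas. □
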